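# Aggregating Subgroup Policy Comparisons Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a proposed algorithm may find that it helps some subgroups and harms others, yet the audit must end in one verdict. Within a subgroup, the one step regret bounds of Guerdan et al. are informative because the unobserved outcomes of cases rejected by both policies cancel. We ask when this cancellation survives the aggregation of subgroups. Among all continuous, strictly monotone performance measures and all continuous criteria that use at least two subgroups, we characterize the pairs for which it does. For false negative rates, the only symmetric monotone criterion is the geometric mean of the true positive rates. We also prove that this criterion is optimal audit by audit. Under an overlap condition that can be checked from the bounds, its regret interval lies inside that of every other symmetric mean. It then certifies every verdict that any symmetric monotone criterion can certify. When the condition fails, we bound the discrepancy with the best possible constant for each number of subgroups.

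## 1 Introduction

Guidance such as the NIST AI Risk Management Framework encourages developers to report performance separately for different segments of a population [Tabassi, 2023]. Such reports can point in opposite directions. In the experiment of Guerdan et al. [2023], a proposed policy lowers the false negative rate (FNR) of one subgroup and raises that of another. An auditor then needs a criterion, such as the average FNR, the worst FNR or the FNR gap, to decide which policy is better.

Confounding makes this choice consequential. Outcomes are missing for cases that the status quo rejected. Guerdan et al. [2023] show that the cases rejected by *both* policies drop out of the numerator of the FNR regret. These cases remain in the denominator, which cannot affect the sign of the regret in a single subgroup. With several subgroups, however, the denominators determine how gains are traded against losses, and the uncertainty returns.

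In this work, we determine which criteria avoid this problem. We also show that, when the denominators are uncertain enough, no symmetric monotone criterion can certify more than the geometric mean does. The reason is that some distribution compatible with the data makes the proposed policy's true positive rates (TPRs) a rescaled *permutation* of those of the status quo. An exactly solved example illustrates the difference. Our contributions are as follows:

- We formulate the aggregation of subgroup comparisons (§ 2) and classify the measures and criteria that preserve cancellation (§ 3.1).
- We prove that the geometric mean gives the most informative comparison in each audit, up to an explicit error term that cannot be improved (§ 3.2).
- We give an instrumental variable audit in which the geometric mean certifies an improvement, while sharp bounds for the average and the worst subgroup are inconclusive (§ 4).

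## 2 Problem formulation

We use the setting of Guerdan et al. [2023]. A status quo policy $\pi_0$ takes an action $D\in\{0,1\}$ based on covariates $X$ and unrecorded information. A proposed policy $\pi$ takes an action $T\in\{0,1\}$ based on $X$. The binary outcome $Y(1)$ is recorded only when $D=1$. The population is divided into $k\ge2$ subgroups, with comparison quadrants
$$v^g_{td}=p(T=t,D=d,Y(1)=1\mid G=g).$$
The terms $v^g_{t1}$ are identified, while $v^g_{t0}$ is known only to lie in $[\underline v^g_{t0},\overline v^g_{t0}]$.

A policy's confusion matrix in a subgroup is determined by its true positive mass $a$, its false positive mass $b$, and the prevalence $q$. A *performance measure* is a function $m$ on
$$\Omega=\{(a,b,q):0<a<q,\ 0<b<1-q\}.$$
Larger values are better, so we represent the FNR by $\mathrm{TPR}=1-\mathrm{FNR}=a/q$.

**Assumption 1.** *(Monotone measure) The measure $m$ is continuous and satisfies:*

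1. *Turning true negatives into false negatives hurts: $m(a,b,q)$ is strictly decreasing in $q$.*
2. *Selecting positives in place of negatives helps: $m(a+\delta,b-\delta,q)$ is strictly increasing in $\delta$.*

The range $J$ of such a measure is an open interval. A *criterion* is a continuous function $W:J^k\to\mathbb R$. Writing $\mathbf m(\pi)$ for the vector of subgroup performances, the aggregate regret is
$$R_W=W(\mathbf m(\pi_0))-W(\mathbf m(\pi)).\tag{1}$$
Let $[\underline R_W,\overline R_W]$ be its identified interval. The criterion *certifies an improvement* if $\overline R_W<0$, and a *deterioration* if $\underline R_W>0$. Two criteria are *equivalent* if they order $J^k$ in the same way.

**Definition 2.1.** *The pair $(m,W)$ cancels if the following holds for all strictly positive subgroup distributions of $(T,D,Y(1))$. The sign of $R_W$, in $\{-,0,+\}$, is unchanged when each $v^g_{00}$ varies in $(0,\,p(T=0,D=0\mid G=g))$, with the other quadrants held fixed.*

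### 2.1 Framework examples

With $m=\mathrm{TPR}$, the formulation includes the following audits.

- **Average performance.** $W(s)=\sum_g\omega_gs_g$, with equal weights or subgroup sizes $\omega_g$.
- **Priority to the worst served.** $W(s)=\min_gs_g$, or a power mean [Cousins, 2021].
- **Equal opportunity.** $W(s)=\min_gs_g-\max_gs_g$, which measures violations of the parity condition of Hardt et al. [2016].

The pooled FNR is not a criterion in this sense, because its weights are the unknown prevalences. Its verdict depends only on the total number of true positives, whichever subgroups they belong to.

## 3 Methodology

In § 3.1, we characterize the pairs that cancel in every audit. In § 3.2, we fix one audit and compare the regret intervals of different criteria. Appendix A.1 contains the proofs.

### 3.1 Criteria that preserve cancellation

Call $m$ *separable* if there are a continuous, strictly increasing *scale* $\psi:J\to\mathbb R$ and functions $f,h$ such that
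$$\psi(m(a,b,q))=f(a,b)-h(q)\quad\text{on }\Omega.\tag{2}$$
Changing $v_{00}$ changes only $q$, which both policies share. On the scale $\psi$, the subgroup regret is therefore entirely free of $v_{00}$. Our first result shows that there is no other way for an aggregate verdict to cancel.

**Theorem 3.1.** *Let Assumption 1 hold, and let $W$ depend on at least two subgroups. Then $(m,W)$ cancels if and only if $m$ is separable and $W$ is equivalent to*
$$s\mapsto\sum_{g=1}^kw_g\,\psi(s_g)\tag{3}$$
*for some real weights $w_g$. Here $\psi$ may be any scale satisfying (2).*

The theorem assumes neither smoothness of $m$ nor monotonicity of $W$. It shows that the choice of measure fixes the criterion up to weights. Accuracy must be averaged arithmetically. The F1 score, balanced accuracy, Matthews correlation and negative predictive value admit no such criterion (Appendix A.2). For the TPR, we have $\log m=\log a-\log q$, which gives the following case.

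**Corollary 3.2.** *A nonconstant, symmetric, nondecreasing criterion cancels for the TPR if and only if it is equivalent to the geometric mean.*

None of the criteria in § 2.1 cancels, apart from the geometric case of the power mean.

That even the geometric mean cancels depends on the baseline having generated the data. If two candidate policies are compared on the records of a third, then $v_{11}$ is also unknown. Say that $(m,W)$ *cancels both agreement quadrants* if Definition 2.1 holds for $v_{11}$ as well as for $v_{00}$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, $(m,W)$ cancels both agreement quadrants if and only if (2) and (3) hold with*
$$f(a,b)=\lambda a-\kappa(a+b)$$
*for some constant $\lambda>0$ and function $\kappa$. For the TPR, a criterion that cancels both agreement quadrants depends on at most one subgroup.*

### 3.2 Optimality of the geometric regret

A criterion that fails to cancel might still be informative in a particular audit. We now examine this possibility for the TPR vectors $\tau(\pi),\tau(\pi_0)\in(0,1]^k$, with criteria defined on $(0,1]^k$.

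**Assumption 2.** *(Interval identification) Every $v^g_{11}$ is positive, and the compatible values of $(v^g_{00},v^g_{10})_{g\le k}$ form the product of the intervals $[\underline v^g_{t0},\overline v^g_{t0}]$.*

Worst case bounds have this product form. So do instrumental variable bounds when $T$ and $G$ are functions of $X$, since they constrain each covariate stratum separately. Define
$$r_g=\log\frac{v^g_{11}+v^g_{01}}{v^g_{11}+v^g_{10}},\qquad R_{\rm geo}=\frac1k\sum_gr_g.\tag{4}$$
This is the regret of the log geometric mean. Its sharp bounds $\underline R_{\rm geo}$ and $\overline R_{\rm geo}$ are obtained by substituting $\overline v_{10}$ and $\underline v_{10}$, respectively.

Fix a compatible vector $v_{10}$. As $v^g_{00}$ varies, $\log\tau_g(\pi_0)$ ranges over an interval $[\underline x_g,\overline x_g]$. Define the *spread* $S$, the *overlap* $L$, and the error term $\varepsilon$ by
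$$S=\max_gr_g-\min_gr_g,\qquad L=\Big(\min_g\overline x_g-\max_g\underline x_g\Big)_+,\qquad\varepsilon=\Big(\tfrac{k-1}{k}S-L\Big)_+.\tag{5}$$
The spread measures how unevenly the proposal affects the subgroups. The overlap measures how far the data are from ranking the subgroups under the status quo.

**Theorem 3.4.** *Under Assumption 2, for every compatible $v_{10}$ there are a compatible $v_{00}$ and a permutation $\sigma$ such that*
$$\big|\log\tau_{\sigma(g)}(\pi_0)-\log\tau_g(\pi)-R_{\rm geo}\big|\le\varepsilon\quad\text{for all }g.\tag{6}$$

When $\varepsilon=0$, the data cannot exclude that the proposal multiplies all TPRs by one factor and reassigns them among the subgroups. This one distribution constrains every symmetric criterion.

To state the consequences, call $M:(0,\infty)^k\to(0,\infty)$ a *symmetric mean* if it is continuous, symmetric, nondecreasing and homogeneous of degree one. Examples are the minimum, the median and all power means. Let $\varepsilon^*$ be the larger of the values of $\varepsilon$ at $\underline v_{10}$ and $\overline v_{10}$.

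**Theorem 3.5.** *Under Assumption 2, the following statements hold.*

1. *Every symmetric mean $M$ satisfies*
$$\underline R_{\log M}\le\underline R_{\rm geo}+\varepsilon^*,\qquad\overline R_{\log M}\ge\overline R_{\rm geo}-\varepsilon^*.$$
2. *If some symmetric nondecreasing criterion certifies an improvement, then $\overline R_{\rm geo}<\varepsilon^*$. If one certifies a deterioration, then $\underline R_{\rm geo}>-\varepsilon^*$.*
3. *If $\varepsilon=0$ for some compatible $v_{10}$, then no symmetric, scale-invariant index of TPR disparity certifies a change in either direction.*
4. *The error term is sharp. For all $k\ge2$, $\rho\in\mathbb R$ and $0\le L<\frac{k-1}{k}S$, some audit with known $v_{10}$, spread $S$ and overlap $L$ has $R_{\rm geo}=\rho$ and $\underline R_{\log\min}=\rho+\varepsilon$.*

An auditor can compute $\varepsilon^*$ from the quadrant bounds. If it is zero, the geometric interval is contained in the interval of every symmetric mean. Searching over other symmetric monotone criteria then cannot produce a certificate that the geometric mean misses. Part 3 covers the Gini coefficient and the ratio of the smallest TPR to the largest.

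## 4 Experiment

We compare criteria on a synthetic population with four subgroups. The results concern identification, so we calculate the bounds directly, without sampling.

### 4.1 Data generating process

Cases are assigned with equal probability to a lenient or a strict decision-maker, whose identity is the instrument. The covariates are $(G,T)$, and all counts are per 1000 cases of a subgroup. The proposed policy selects 400 cases. The lenient decision-maker selects 390 of these and 200 of the other 600. The strict decision-maker has half as many false positives in each stratum. Table 1 lists their true positives.

| Subgroup | True positives, $T=1$ (lenient, strict) | True positives, $T=0$ (lenient, strict) | $v_{11}$ | $v_{01}$ | $v_{10}$ | $v_{00}$ | FNR regret |
|---|---|---|---|---|---|---|---|
| G1 | 250, 30 | 100, 20 | 140 | 60 | [110, 120] | [40, 440] | [−0.167, −0.067] |
| G2 | 300, 120 | 50, 10 | 210 | 30 | [90, 100] | [20, 420] | [−0.194, −0.080] |
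| G3 | 270, 230 | 80, 20 | 250 | 50 | [20, 30] | [30, 430] | [0.026, 0.086] |
| G4 | 240, 200 | 110, 50 | 220 | 80 | [20, 30] | [30, 430] | [0.066, 0.171] |

Table 1: The population, its instrumental variable bounds, and the subgroup regret intervals of Guerdan et al. [2023].

The number of positives in a stratum is at least the larger true positive count. It is at most the stratum size minus the larger false positive count. Every value in between is compatible: take $Y(1)$ as the confounder, and choose each decision-maker's selection probabilities to reproduce the counts. Assumption 2 therefore holds.

### 4.2 Results

| Aggregate of TPRs | Method | Log-scale regret interval |
|---|---|---|
| Geometric mean | one step | [−0.067, −0.029] |
| Arithmetic mean | one step | [−0.126, 0.049] |
| Minimum | one step | [−0.262, 0.223] |
| Geometric mean | two step (each policy bounded separately) | [−0.814, 0.733] |

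Table 2: Only the first interval excludes zero. All one step intervals are sharp.

The proposal helps G1 and G2 and harms G3 and G4. The geometric mean certifies an overall improvement, with $\overline R_{\rm geo}=-\frac14\log\frac98$. The arithmetic mean and the minimum are inconclusive. Their upper bounds occur when $v_{00}$ is largest in G1 and G2 and smallest in G3 and G4, and their lower bounds occur in the reverse case.

At $\underline v_{10}$, we have $\frac34S\approx0.335$ and $L\approx0.357$. At $\overline v_{10}$, we have $\frac34S\approx0.334$ and $L\approx0.342$. Hence $\varepsilon^*=0$, and the interval of every symmetric mean must contain the first row of Table 2.

## 5 Discussion

Under confounding, the choice of a fairness criterion also determines which missing outcomes matter. The geometric mean of the TPRs needs no information about cases that both policies reject. When that information is scarce, it is also the most conclusive symmetric monotone criterion.

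This does not make it the right ethical standard. In our example, two subgroups are harmed, and an audit should report that. Our results show what a different standard requires: certifying a gain for the worst served can demand information about cases on which the two policies agree.

Our analysis concerns identification and does not address sampling error. Theorem 3.5 also weakens when the data already rank the subgroups under the status quo, and part 4 shows that this is unavoidable.

## 6 Related work

The closest work is Guerdan et al. [2023], which introduces the one step bound and reports it for each subgroup. Guerdan et al. [2024] quantify its advantage for class-specific error rates, predictive values and utilities. Those theorems concern one population at a time. Rambachan et al. [2022] bound the performance of a single model under confounding. In the screening literature, Schatzkin et al. [1987] observed that a ratio of sensitivities does not require outcomes for cases negative on both tests. That is the cancellation in each term of (4).

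Coston et al. [2021] study the range of disparities among accurate models under selective labels. Liu et al. [2026] partially identify a fairness–accuracy frontier for classification loss and statistical parity, and construct uniformly improving algorithms. These works take the fairness measure as given, whereas we compare all criteria.

Our results connect auditing to social choice. An unknown denominator acts like an unknown individual unit of utility. Invariance to individual rescalings characterizes Cobb–Douglas welfare [Tsui and Weymark, 1997]. Invariance to individual shifts leads to utilitarianism [d'Aspremont and Gevers, 1977], and invariance to both leads to dictatorship [Sen, 1970]. Once this connection is made, Corollary 3.2 is a bounded-domain form of the first result, and Step 5 of our proof is the classical argument. The TPR case of Theorem 3.3 parallels the third result.

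Those theorems prescribe a group of transformations and impose invariance on all profiles. Theorem 3.1 instead derives the transformations from an arbitrary measure and determines which measures are admissible. Theorems 3.4 and 3.5 impose no such invariance and apply to a single audit with bounded uncertainty.

Finally, Lemma A.4 is related to the stock size problem [Kellerer et al., 1998], where a greedy ordering gives the bound $S$. We need the sharp factor $(k-1)/k$, and prove it by a largest-gap argument similar to those used for the three-gap theorem.

## A Appendix

### A.1 Omitted results and proofs

We write $c=(a,b)$ and $\xi=(1,-1)$.

**Lemma A.1.** *Suppose $(m,W)$ cancels, and fix $c_g,c'_g$ for each $g$. Then the sign of*
$$W\big((m(c'_g,q_g))_g\big)-W\big((m(c_g,q_g))_g\big)$$
*is constant over all $(q_g)_g$ for which the arguments lie in $\Omega$.*

*Proof.* The admissible prevalences form an open box. At any point of it, make $T$ and $D$ independent given $Y(1)$ and $G$, with the prescribed confusion matrices. All cells are then positive. Varying $v_{00}$ moves $(q_g)_g$ over a neighborhood and fixes every $c_g,c'_g$. The sign is therefore locally constant on a connected set. □

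**Lemma A.2.** *For each $z\in\Omega$ there are open intervals $I'_z\subset I_z\subset J$ containing $m(z)$, and a family $\mathcal F_z$ of continuous, strictly increasing maps $I_z\to J$ containing the identity, with the following properties.*

1. *For all $s,\tilde s\in I'_z$, some $H\in\mathcal F_z$ has $H(s)=\tilde s$.*
2. *If $(m,W)$ cancels, $s,s'\in\prod_gI_{z_g}$, and $H$ acts on each coordinate $g$ by a member of $\mathcal F_{z_g}$, then*
$$\operatorname{sign}[W(s)-W(s')]=\operatorname{sign}[W(Hs)-W(Hs')].\tag{7}$$

*Proof.* Let $z=(c^0,q^0)$. Choose $\delta_0>0$ so that $(c^0+\delta\xi,q)\in\Omega$ whenever $|\delta|,|q-q^0|\le\delta_0$. By Assumption 1, $\delta\mapsto m(c^0+\delta\xi,q^0)$ is an increasing homeomorphism from $(-\delta_0,\delta_0)$ onto an open interval $I_z$. Let $c(s)$ be the point $c^0+\delta\xi$ corresponding to $s\in I_z$. Let $\mathcal F_z$ consist of the maps
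$$H_q(s)=m(c(s),q),\qquad|q-q^0|\le\delta_0.$$
They are continuous and strictly increasing, and $H_{q^0}$ is the identity. Lemma A.1 gives (7).

Since $m$ decreases in $q$, we have $H_{q^0-\delta_0}(s)>\tilde s>H_{q^0+\delta_0}(s)$ at $s=\tilde s=m(z)$. By continuity, this holds for all $s,\tilde s$ in a small interval $I'_z$. The intermediate value theorem gives the first property. □

We use the following classical result [Debreu, 1960; Wakker, 1989, Chapter III].

**Theorem A.3.** *Let $V$ be continuous and strictly monotone in each variable on a product of two intervals. Suppose that*
$$V(s_1,y_0)=V(s_0,y_1)\quad\text{and}\quad V(s_2,y_0)=V(s_1,y_1)=V(s_0,y_2)\tag{8}$$
*always imply $V(s_2,y_1)=V(s_1,y_2)$. Then $V$ orders the product as $\alpha(s)+\beta(y)$ does, for some continuous, strictly monotone $\alpha,\beta$. These are unique up to additive constants and a common positive factor.*

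We now prove Theorem 3.1.

*Proof.* Suppose (2) and (3) hold. Then $R_W$ has the sign of $\sum_gw_g[f(c'_g)-f(c_g)]$, where $c'_g$ belongs to $\pi_0$ and $c_g$ to $\pi$. This does not involve $v_{00}$. For the converse, suppose $(m,W)$ cancels.

*Step 1: in each coordinate, $W$ is constant, strictly increasing or strictly decreasing.* Call $s\in J^k$ a $g$-peak if it is a weak local maximum of $W$ along coordinate $g$. By Lemma A.2, any point of $\prod_gI'_{z_g}$ can be sent to any other by a coordinatewise local homeomorphism that preserves the ordering. Being a $g$-peak is therefore a locally constant property. It holds everywhere or nowhere on $J^k$.

If it holds everywhere, the sublevel sets of each section along coordinate $g$ are both open and closed. Each section is then constant. The same reasoning applies to local minima.

If there are no local extrema, each section is strictly monotone. All sections have the same direction, because the difference of $W$ at two fixed values of $s_g$ is continuous in the other coordinates and never vanishes.

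After relabeling, and replacing $W$ by $-W$ if necessary, $W$ is strictly increasing in $s_1$ and strictly monotone in $s_2$.

*Step 2: $W$ is locally additive in these two coordinates.* Fix $z_2,\dots,z_k\in\Omega$, and set
$$V(s,y)=W(s,y,m(z_3),\dots,m(z_k)).$$
Let $z\in\Omega$, and suppose (8) holds in $I'_z\times I_{z_2}$. Choose $H\in\mathcal F_z$ with $H(s_0)=s_1$. Applying (7) to the first equality of (8) gives
$$V(H(s_1),y_0)=V(s_1,y_1)=V(s_2,y_0).$$
Hence $H(s_1)=s_2$. Applying (7) to $V(s_1,y_1)=V(s_0,y_2)$ now gives $V(s_2,y_1)=V(s_1,y_2)$. By Theorem A.3, some $\alpha_z(s)+\beta_z(y)$ represents the ordering on $I'_z\times I_{z_2}$.

*Step 3: construction of the scale.* Let $y^0=m(z_2)$, and fix another point $y^1\in I_{z_2}$. Normalize so that $\beta_z(y^0)=0$ and $|\beta_z(y^1)|=1$. If $I'_z$ and $I'_{\tilde z}$ overlap, uniqueness in Theorem A.3 shows that $\alpha_z-\alpha_{\tilde z}$ is constant on the overlap.

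The intervals $I'_z$ cover $J$. Define the increment of $\psi$ over a compact interval by cutting it into pieces that each lie in some $I'_z$, and adding the increments of the corresponding $\alpha_z$. Passing to a common refinement shows that the result does not depend on these choices. Thus $\psi$ is continuous and strictly increasing, and $\psi(s)+\beta_z(y)$ represents $V$ on each $I'_z\times I_{z_2}$.

*Step 4: $m$ is separable.* Put $n=\psi\circ m$ and fix $z=(c^0,q^0)$. Take a product neighborhood $N\times Q\subset\Omega$ of $z$ on which $m$ takes values in $I'_z$. The range of $\beta_z$ is a neighborhood of zero. After shrinking $N$, each $c\in N$ therefore has a $y\in I_{z_2}$ with
$$n(c,q^0)+\beta_z(y)=n(c^0,q^0).$$
This says that $V(m(c,q^0),y)=V(m(c^0,q^0),y^0)$. Both $y$ and $y^0$ are attained at the prevalence of $z_2$. By Lemma A.1, the tie persists when $q^0$ is replaced by any $q\in Q$. Hence $n(c,q)-n(c^0,q)=-\beta_z(y)$ throughout $Q$. It follows that $n(c,q)-n(c,q')$ does not depend on $c\in N$, for $q,q'\in Q$.

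Now take any $0<q<q'<1$ and any $c$ in the rectangle $(0,q)\times(0,1-q')$. Cover the segment $\{c\}\times[q,q']$ by finitely many such neighborhoods. This shows that $n(c,q)-n(c,q')$ is locally constant in $c$, and hence constant on the rectangle.

These constants add over consecutive intervals of prevalences, as one sees by taking $c$ near the origin. They therefore have the form $h(q')-h(q)$. Then $f(c)=n(c,q)+h(q)$ does not depend on $q$, which proves (2).

*Step 5: $W$ is linear on the scale $\psi$.* Let $\psi$ be any scale satisfying (2). By Assumption 1, $h$ is continuous and strictly increasing. Let $F$ denote $W$ in the coordinates $x_g=\psi(s_g)$. In these coordinates, $H_q$ is translation by $h(q^0)-h(q)$. By (7), the ordering near any point $x^0$ is thus invariant under all small translations.

The function $F$ is continuous and strictly increasing in $x_1$. For small $u\in\mathbb R^{k-1}$, there is consequently a unique $\ell(u)$ with
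$$F\big(x^0+(\ell(u),u)\big)=F(x^0),$$
and $\ell$ is continuous with $\ell(0)=0$. Translating this tie by $(\ell(u'),u')$ gives $\ell(u+u')=\ell(u)+\ell(u')$ for small $u,u'$. So $\ell$ is linear near zero.

Put $w=(1,-\nabla\ell)$. For $x,x'$ near $x^0$, translate the pair $(x^0+x-x',\,x^0)$ by $x'-x^0$. This gives
$$\operatorname{sign}[F(x)-F(x')]=\operatorname{sign}[w\cdot(x-x')].$$
The ordering on any open set determines $w$, since $w_1=1$. Hence $w$ is locally constant in $x^0$, and so constant on the convex set $\psi(J)^k$. Subdividing the segment between two arbitrary points extends the identity to all $x,x'$. This proves (3). □

Corollary 3.2 follows with $\psi=\log$. A nonconstant symmetric criterion depends on every subgroup. Symmetry makes its weights equal, and monotonicity makes them positive.

We now prove Theorem 3.3.

*Proof.* If $f(a,b)=\lambda a-\kappa(a+b)$, then $f(c'_g)-f(c_g)$ equals $\lambda(v^g_{01}-v^g_{10})$ plus a function of the two selection rates. It involves neither $v_{00}$ nor $v_{11}$.

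Conversely, Theorem 3.1 gives (2) and (3), and we may use any scale satisfying (2). Assume $w_1,w_2\ne0$. The function $f$ is continuous and strictly increasing along $\xi$ on the triangle $\Delta=\{a,b>0,\ a+b<1\}$.

Give subgroup 1 two nearby points $c,c'\in\Delta$. Give subgroup 2 two nearby points whose contribution to (3) exactly offsets that of subgroup 1. In the other subgroups, give both policies the same confusion matrix. Then $R_W=0$.

Increasing $v^1_{11}$ by $\delta$ replaces $(c,c',q_1)$ by $(c+\delta\xi,c'+\delta\xi,q_1+\delta)$. As in Lemma A.1, the sign of $R_W$ is locally constant in $\delta$. The tie therefore persists while both points remain in $\Delta$, which means that
$$f(c'+\delta\xi)-f(c')=f(c+\delta\xi)-f(c).$$
For fixed $\delta$, this increment is locally constant on the convex set $\Delta\cap(\Delta-\delta\xi)$. It thus depends only on $\delta$. It is continuous and additive for small $\delta$, so it equals $\lambda\delta$ there, with $\lambda>0$. Hence $f-\lambda a$ is constant on each segment where $a+b$ is constant.

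For the TPR we may take $f=\log a$, which does not have this form. □

Theorem 3.4 rests on the following rearrangement lemma.

**Lemma A.4.** *Let $d\in\mathbb R^k$ have sum zero, and put $S=\max d-\min d$. There is an $x\in\mathbb R^k$ such that $x+d$ is a permutation of $x$ and*
$$\max x-\min x\le\tfrac{k-1}{k}S.$$

*Proof.* We use induction on $k$. The case $k=1$ is trivial. Suppose a nonempty proper subset of the entries sums to zero. Apply the induction hypothesis to it and to its complement, and translate both solutions to have minimum zero. Together they prove the claim. We may therefore assume that no such subset exists.

Order the entries so that $d_1\ge\dots\ge d_k$, and consider the compact convex set
$$K=\Big\{x:x_1\le\dots\le x_k,\ \sum_ix_i=0,\ x_k-x_1\le S\Big\}.$$
For $x\in K$ and $i<j$, both $x_j-x_i$ and $d_i-d_j$ lie in $[0,S]$. Any two entries of $x+d$ therefore differ by at most $S$. Adding $d$ and sorting is thus a continuous map of $K$ into itself. Brouwer's theorem gives an $x\in K$ for which $y=x+d$ is a permutation of $x$.

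If $x$ is constant, we are done. Otherwise, let $\eta>0$ be the largest gap $x_{j+1}-x_j$, and let $B\subset\{1,\dots,k-1\}$ be the set of indices attaining it. Since $d$ is nonincreasing,
$$y_{i+1}-y_i\le x_{i+1}-x_i\le\eta.\tag{9}$$
Say that $j\in B$ is *climbed* if $y_i\le x_j$ and $y_{i+1}\ge x_{j+1}$ for some $i$. In that case, (9) forces $i\in B$ and $y_i=x_j$.

Suppose every $j\in B$ is climbed. The values $x_j$ for $j\in B$ are distinct, so the assignment $j\mapsto i$ is injective and permutes $B$. Then
$$\sum_{i\in B}d_i=\sum_{i\in B}y_i-\sum_{i\in B}x_i=0,$$
contrary to our assumption.

Some $j\in B$ is therefore not climbed. The sequence $y$ has values on both sides of this gap and none inside it. It must start above the gap and end below it, so $y_1-y_k\ge\eta\ge(x_k-x_1)/(k-1)$. Finally,
$$S=d_1-d_k=(y_1-y_k)+(x_k-x_1)\ge\tfrac{k}{k-1}(x_k-x_1).\qquad\square$$

We now prove Theorem 3.4.

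*Proof.* We have $|r_g-R_{\rm geo}|\le\frac{k-1}{k}S$ for every $g$. If $S=0$ or $L=0$, any compatible $v_{00}$ therefore satisfies (6) with the identity permutation.

Otherwise, set
$$\theta=\min\Big\{1,\frac{kL}{(k-1)S}\Big\},\qquad d_g=\theta(R_{\rm geo}-r_g).$$
Lemma A.4 gives $x$ and $\sigma$ with $x_{\sigma(g)}=x_g+d_g$ and $\max x-\min x\le L$. Translate $x$ so that its entries lie in $[\max_g\underline x_g,\min_g\overline x_g]$. By Assumption 2, some compatible $v_{00}$ gives $\log\tau_g(\pi_0)=x_g$ for all $g$. Then $\log\tau_g(\pi)=x_g-r_g$, and
$$\big|x_{\sigma(g)}-(x_g-r_g)-R_{\rm geo}\big|=(1-\theta)\,|r_g-R_{\rm geo}|\le(1-\theta)\tfrac{k-1}{k}S=\varepsilon.\qquad\square$$

We now prove Theorem 3.5.

*Proof.* For part 1, symmetry, monotonicity and homogeneity turn (6) into $|R_{\log M}-R_{\rm geo}|\le\varepsilon$. Apply this at $\overline v_{10}$ and at $\underline v_{10}$.

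For part 2, suppose $\overline R_{\rm geo}\ge\varepsilon^*$. At $\underline v_{10}$, (6) gives a compatible distribution with $\tau_{\sigma(g)}(\pi_0)\ge\tau_g(\pi)$ for every $g$. Every symmetric nondecreasing $W$ has $R_W\ge0$ there, so none certifies an improvement. The argument for a deterioration is the same at $\overline v_{10}$.

For part 3, (6) makes $\tau(\pi)$ a positive multiple of a permutation of $\tau(\pi_0)$. The index then takes the same value under both policies.

For part 4, put $r_1=\rho+\frac{k-1}{k}S$ and $r_g=\rho-S/k$ for $g>1$. Choose $u$ with $e^u(1+e^{-r_g})<1$ for all $g$. Then choose $A>0$ with $Ae^{L-u}<1$. Set
$$v^g_{11}=\tfrac A2\min\{1,e^{-r_g}\},\qquad v^g_{01}=A-v^g_{11},\qquad v^g_{10}=Ae^{-r_g}-v^g_{11}.$$
Choose the bounds on $v^g_{00}$ so that the prevalence ranges over $[Ae^{-u},Ae^{L-u}]$. Our choices make $v^g_{00}$ positive and the prevalence less than one, so this is a valid audit.

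Each $x_g=\log\tau_g(\pi_0)$ ranges over $[u-L,u]$. The audit therefore has spread $S$, overlap $L$ and $R_{\rm geo}=\rho$. In every compatible distribution,
$$R_{\log\min}=\min_gx_g-\min_g(x_g-r_g)\ge(u-L)-(u-r_1)=\rho+\varepsilon.$$
Part 1 shows that this value is attained. □

### A.2 Aggregation of additional performance measures

The following measures satisfy Assumption 1 and are separable.

| Measure | $m(a,b,q)$ | Scale $\psi(m)$ | Symmetric aggregate that cancels |
|---|---|---|---|
| TPR | $a/q$ | $\log m$ | Geometric mean |
| True negative rate | $1-b/(1-q)$ | $-\log(1-m)$ | Geometric mean of false positive rates |
| Accuracy | $1+a-b-q$ | $m$ | Arithmetic mean |
| Fowlkes–Mallows index | $a/\sqrt{(a+b)q}$ | $\log m$ | Geometric mean |

By Theorem 3.3, only accuracy among these admits a criterion that uses two or more subgroups and cancels both agreement quadrants. Precision lies outside Assumption 1. It does not depend on $q$, so it cancels with every criterion.

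**Proposition A.5.** *Balanced accuracy, Matthews correlation, the F1 score and negative predictive value are not separable.*

*Proof.* Under (2), the ordering of two points $c,c'$ cannot depend on $q$. Take $c=(0.14,0.16)$ and $c'=(0.24,0.46)$, which are admissible for $0.24<q<0.54$. With $s=a+b$, the four measures are
$$\frac12+\frac{a-sq}{2q(1-q)},\qquad\frac{a-sq}{\sqrt{s(1-s)q(1-q)}},\qquad\frac{2a}{s+q},\qquad1-\frac{q-a}{1-s}.$$
The ordering of $c$ and $c'$ reverses at $q=0.25$, $0.25$, $0.26$ and $0.315$, respectively. □
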